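# Path-following penalty methods for obstacle problems without a discrete maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exponential penalty method, with one full Newton step per parameter level, for bound constrained quadratic programs that discretize scalar, symmetric, uniformly elliptic Dirichlet problems of second order. Lagrange elements of any fixed degree on quasi-uniform meshes are covered, in any dimension and with measurable coefficients. Neither a sign condition on the stiffness matrix nor strict complementarity is assumed. For $n$ unknowns and arbitrary loads and nodal bounds, $O(\ln^2(n/\delta))$ Newton steps reduce the maximum norm error to $\delta$ times the largest constraint violation of the unconstrained minimizer. For a fixed problem in two or three dimensions with a bounded multiplier and mild regularity, $O(\ln^2(1/\delta))$ steps suffice, independently of the mesh width. The main tool is a maximum norm estimate for the Newton equations that is uniform in all penalty weights. As a special case, it gives the weak discrete maximum principle for these finite elements on every polyhedral domain, convex or not. The constants come from a compactness argument and are not explicit.

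**AMS Subject Classifications:** 49M15, 65K15, 65N30, 90C20

**Key words:** penalty methods, Newton's method, path-following, obstacle problems, weak discrete maximum principle, mesh independence, complexity

## 1 Introduction

A barrier or penalty path $x(s)$ can be followed with one Newton step per level and a geometric reduction of $s$ if two conditions hold: the path is Lipschitz continuous, and the radius of convergence of Newton's method is proportional to $s$. Al-Mutairi/Grossmann/Vu Kim Tuan [1] proved both for a class of methods that includes the exponential penalty, by estimating the Newton equations directly. Their constants depend on the individual problem, in particular on its smallest positive multiplier and its smallest positive slack. For a family of problems of growing size they give no bound. Self-concordance [20] does give one for the logarithmic barrier, but it grows like the square root of the number of constraints.

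Discretized obstacle problems are a basic family of this kind. Path-following is an established method for them (cf. [12]), whereas the iteration counts of active set methods are observed to double with each mesh refinement [21]. For M-matrices, Vladu [24] obtained $O(n^{1/3})$ interior point iterations up to a logarithmic factor (see also [15], [17] for related recent work). Chen/Peng/Wang [3] gave a nearly linear time algorithm for graph Laplacians, based on graph sparsification. Loisel [16] obtained polylogarithmic Newton counts for a multigrid barrier method under additional regularity hypotheses. Stiffness matrices, however, are M-matrices essentially only for linear elements under an angle condition [5], [13]. For general stiffness matrices and arbitrary data we know of no polylogarithmic bound on the number of Newton steps.

Our aim is to prove such a bound for the algorithm of [1] with the exponential penalty (Theorem 4), and a mesh-independent bound for regular problems (Theorem 5). The argument in [1] rests on an energy norm estimate for the Newton equations. We replace it by the maximum norm estimate

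$$\|(C+D)^{-1}D\|_\infty\le\chi\qquad\text{for all diagonal }D\ge0, \tag{1.1}$$

where $C$ is the stiffness matrix. For diagonally dominant M-matrices, (1.1) with $\chi=1$ is the discrete maximum principle. We show that locality and ellipticity alone imply (1.1), with $\chi$ independent of the mesh width and the domain (Theorem 1).

The case of infinite weights on the boundary and zero weights inside is known as the weak discrete maximum principle. For the Laplacian on quasi-uniform meshes it was proved by Schatz [23] for plane polygons and by Leykekhman/Li [14] for convex polyhedra in three dimensions. To our knowledge it has remained open for general nonconvex polyhedra and for measurable coefficients. Corollary 1 settles both cases. We need this generality, since the nodes with large penalty weights may form an arbitrary set.

The proof tests the equation with the solution multiplied by a positive weight, as in Maz'ya's method of weighted positivity [18]. The discrete Green function cannot serve as the weight, because it may change sign [9]. Instead we show that the lowest eigenvector of any small diagonal perturbation of the operator is positive and slowly varying. For this we combine the compactness method of Avellaneda/Lin [2], the div-curl argument of Murat and Tartar [19], and the theorems of De Giorgi and Moser. Discrete versions of De Giorgi's theorem were obtained earlier under sign conditions (cf. [8]). The use of the maximum norm in Newton methods for sums of exponentials is familiar from matrix scaling [6].

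We consider the problem

$$f(x):=\tfrac12x^TCx-q^Tx\to\min\quad\text{subject to}\quad g_i(x):=a_i^Tx-b_i\le0,\quad i=1,\dots,m. \tag{1.2}$$

Here $C$ is a symmetric positive definite $(n,n)$-matrix and the $a_i$ are distinct signed coordinate vectors, so each variable has at most two bounds. The feasible set is assumed to be nonempty. The unique solution $x^*$ is characterized by the Karush-Kuhn-Tucker (KKT) conditions

$$\nabla f(x^*)+\sum_iy_i^*a_i=0,\qquad g(x^*)\le0,\qquad y^*\ge0,\qquad y^{*T}g(x^*)=0. \tag{1.3}$$

From now on $\|\cdot\|$ is the maximum norm or the induced matrix norm. Products, moduli and inequalities of vectors are meant componentwise.

## 2 Some basic properties of elliptic matrices

Fix $d\ge2$ and $K\ge3$. In Sections 2 and 3, the letter $c$ denotes positive constants that depend only on $d$ and $K$. Lengths are measured in units of the mesh width.

Let $X$ be a finite set of nodes with positions $\xi_i$ in the torus $\mathbb R^d/P\mathbb Z^d$, where $P>2K$ is arbitrary. Let $B_i(r)$ be the set of nodes at distance at most $r$ from $\xi_i$. A matrix $A$ indexed by $X$ is called *elliptic* if the following assumptions hold:

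1. Every closed ball of radius 1 contains at least one and at most $K$ nodes.

2. $A=\sum_{i\in X}A_i$ with symmetric matrices $A_i$ such that, for all $u\in\mathbb R^X$,

$$K^{-1}\sum_{j\in B_i(3)}(u_j-u_i)^2\ \le\ u^TA_iu\ \le\ K\sum_{j\in B_i(K)}(u_j-u_i)^2. \tag{2.1}$$

Nothing is assumed about the signs of the entries. We write

$$Q_i(u,v):=u^TA_iv,\qquad Q_i(u):=Q_i(u,u),\qquad [u]_i:=\max_{j\in B_i(K)}|u_j-u_i|.$$

By (2.1), $Q_i$ is positive semidefinite, involves only nodes of $B_i(K)$, and vanishes if one argument is constant.

The same assumptions define infinite elliptic matrices on $\mathbb R^d$; then we put $P=\infty$. Periodic continuation turns an elliptic matrix on the torus into one on $\mathbb R^d$. We shall use the following properties.

**a)** For $r\ge1$, the cardinality of $B_i(r)$ lies between $c^{-1}\min\{r,P\}^d$ and $c\min\{r,P\}^d$. This follows from assumption 1 by comparing volumes.

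**b)** Any two nodes are joined by a chain of nodes with steps of length at most 3. Indeed, take points with spacing at most 1 on a shortest segment between them, and a node within distance 1 of each point. By (2.1),

$$(u_j-u_i)^2\le c\sum_{l\in B_i(2K+1)}Q_l(u),\qquad j\in B_i(2K). \tag{2.2}$$

On the torus, the kernel of $A$ therefore consists of the constants. For $\emptyset\ne J\subsetneq X$ with $|J|=n$, the principal submatrix $A_{JJ}$ is positive definite, and

$$\|A_{JJ}\|\le c,\qquad \|A_{JJ}^{-1}\|\le Kn^2. \tag{2.3}$$

For the second bound, let $u$ vanish outside $J$. A shortest chain from $j\in J$ to $X\setminus J$ has at most $n$ steps, so $u_j^2\le Kn\,u^TAu$. Hence the diagonal entries of $A_{JJ}^{-1}$, and with them all its entries, have modulus at most $Kn$.

**c)** Since $vw-v_iw-w_iv$ differs from $(v-v_i)(w-w_i)$ by a constant,

$$|Q_i(u,vw)-v_iQ_i(u,w)-w_iQ_i(u,v)|\le c\,[u]_i[v]_i[w]_i. \tag{2.4}$$

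**d)** Put $\omega_j(\xi):=\max\{0,2-|\xi-\xi_j|\}$ and $\mathcal Iu:=\sum_j\omega_ju_j/\sum_j\omega_j$. The denominator is at least 1, and on the unit ball around $\xi_i$ only nodes of $B_i(3)$ contribute. Hence

$$|\mathcal Iu-u_i|^2+|\nabla\mathcal Iu|^2\le c\,Q_i(u)\quad\text{a.e. on that ball.} \tag{2.5}$$

Two examples follow.

- **Lagrange finite elements.** Let $\Omega\subset\mathbb R^d$ be the interior of the union of a finite conforming simplicial mesh. Assume that each simplex has diameter at most $h$ and contains a ball of radius $h/K_0$. Let $\Lambda$ be a measurable symmetric matrix field with eigenvalues in $[1/K_0,K_0]$, and put
$$\mathcal B(u,v):=\int_\Omega\nabla u^T\Lambda\nabla v .$$
Let $V_h$ be the space of continuous piecewise polynomials of degree $p$ that vanish on $\partial\Omega$, and let $S_h$ be the matrix of $\mathcal B$ in its nodal basis. Then
$$S_h=(2h)^{d-2}A_{JJ}$$
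for an elliptic matrix $A$ whose constant $K$ depends only on $d$, $p$ and $K_0$.

  To see this, rescale so that $h=1/2$ and place $\Omega$ in a torus with a sufficiently large integer period. Let $X$ consist of the Lagrange nodes in $\overline\Omega$ and the points of $d^{-1}\mathbb Z^d$ outside $\overline\Omega$. Let $J$ be the set of nodes in $\Omega$. Then assumption 1 holds.

  We use two kinds of cells. The nodes of a simplex form a cell, which carries the element stiffness form. Any two nodes $i,j\notin J$ at distance at most 4 form a cell with the form $(u_i-u_j)^2$. Each cell form is uniformly equivalent to the sum of the squared differences within the cell. Let $A$ be the sum of all cell forms, and define the $A_i$ by sharing each form equally among the nodes $i$ for which the cell lies in $B_i(4)$. The upper bound in (2.1) follows.

  For the lower bound, let $j\in B_i(3)$ and follow the simplices along the segment from $\xi_i$ to $\xi_j$. If the segment is not contained in $\Omega$, then from each end that lies in $\Omega$ we reach a boundary vertex within distance $1/2$ of the segment. One cell of the second kind closes the gap. In all cases, a bounded number of overlapping cells in $B_i(4)$ connects $i$ with $j$.

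- **Finite differences of fourth order accuracy.** On $X=d^{-1}\mathbb Z^d/P\mathbb Z^d$, use the cell forms $(u_{i+e}-u_i)^2+\frac1{12}(u_{i+e}-2u_i+u_{i-e})^2$, where $e$ runs through the $d$ coordinate steps. Sharing them in the same way shows that the usual fourth order approximation of $-\Delta$ is elliptic.

Call $v\in H^1_{loc}(\mathcal O)$ a *$c$-solution* on an open set $\mathcal O\subset\mathbb R^d$ if $\operatorname{div}(H\nabla v)=0$ weakly, for some measurable symmetric matrix field $H$ with eigenvalues in $[1/c,c]$. We use two classical facts [10, Theorems 8.24 and 8.20].

- **(De Giorgi)** A $c$-solution is continuous. On the unit ball it satisfies $|v(\zeta)-v(0)|\le c'|\zeta|^{\alpha}\|v\|_{L^2}$ for $|\zeta|\le1/2$, where $c',\alpha>0$ depend only on $c$ and $d$.
- **(Moser)** A nonnegative $c$-solution on $\mathbb R^d$ is constant. This is Harnack's inequality applied to $v-\inf v$ on large balls.

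The first lemma says that large-scale limits of discrete solutions are $c$-solutions.

**Lemma 1** *For $k=1,2,\dots$ let $A^k$ be an elliptic matrix on $\mathbb R^d$ with constant $K$, and let $u^k$ be a function on its nodes. Let $r_k\to\infty$ and write $\zeta_i:=\xi_i/r_k$. Suppose that, for every compact subset $Z$ of an open set $\mathcal O$,*

$$r_k^{-d}\sum_{\zeta_i\in Z}(u_i^k)^2=O(1),\qquad r_k^2\max_{\zeta_i\in Z}|(A^ku^k)_i|\to0. \tag{2.6}$$

*Then there is a $c$-solution $v$ on $\mathcal O$ such that, along a subsequence,*

$$r_k^{-d}\sum_{\zeta_i\in Z}\big(u_i^k-v(\zeta_i)\big)^2\to0\qquad\text{for every compact }Z\subset\mathcal O. \tag{2.7}$$

**Proof:** We drop the index $k$ from $A$, $u$ and $r$. For $\phi\in C_c^\infty(\mathcal O)$ put $\phi_i:=\phi(\zeta_i)$. Constants in $O(\cdot)$ may depend on $\phi$, on $Z$ and on the bounds in (2.6), but not on $k$.

First we bound the energy. We have

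$$(\phi^2u)^TAu=\sum_i\phi_i^2Q_i(u)+\sum_iQ_i\big(u,(\phi^2-\phi_i^2)u\big).$$

A term of the last sum vanishes unless $\zeta_i$ is within $K/r$ of the support of $\phi$. With $\bar u_i:=\max_{j\in B_i(K)}|u_j|$ we have $Q_i(u)\le c\bar u_i^2$, so the modulus of this term is at most

$$Q_i(u)^{1/2}\,O(|\phi_i|r^{-1}+r^{-2})\,\bar u_i\le\tfrac12\phi_i^2Q_i(u)+O(r^{-2})\,\bar u_i^2.$$

By (2.6), $(\phi^2u)^TAu=o(r^{d-2})$. Together with (2.2) this gives, for every compact $Z\subset\mathcal O$,

$$\sum_{\zeta_i\in Z}\big(Q_i(u)+[u]_i^2\big)=O(r^{d-2}). \tag{2.8}$$

Next we define fluxes. Let $\xi^1,\dots,\xi^d$ be the coordinate functions on the nodes, and put $\pi_i:=(Q_i(u,\xi^l))_{l=1}^d$. Then $|\pi_i|^2\le c\,Q_i(u)$, and Taylor's formula yields

$$Q_i(u,\phi)=r^{-1}\pi_i^T\nabla\phi(\zeta_i)+O(r^{-2})\,Q_i(u)^{1/2}. \tag{2.9}$$

Let $\iota_i$ be the indicator function of the ball $|\zeta-\zeta_i|\le1/r$, normalized to have integral $r^{-d}$. Set

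$$v_k(\zeta):=(\mathcal Iu)(r\zeta),\qquad \sigma_k:=r\sum_i\pi_i\iota_i,\qquad E_k:=r^2\sum_iQ_i(u)\iota_i .$$

Each point lies in at least one and at most $K$ of these balls. By (2.5),

$$|\nabla v_k|^2+|\sigma_k|^2\le c\,E_k. \tag{2.10}$$

By (2.5), (2.6) and (2.8), $v_k$ is bounded in $L^2_{loc}(\mathcal O)$ and $E_k$ is bounded in $L^1_{loc}(\mathcal O)$. Along a subsequence, $v_k\to v$ weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$, and $\sigma_k\to\sigma$ weakly in $L^2_{loc}$.

We now test $Au$ with $\phi$ and with $\phi u$. From (2.4), (2.5) and (2.9) we obtain

$$r^{2-d}\phi^TAu=\int\sigma_k^T\nabla\phi+O(r^{-1}),$$

$$r^{2-d}(\phi u)^TAu=\int\phi E_k+\int v_k\,\sigma_k^T\nabla\phi+O(r^{-1}).$$

Indeed, all errors are bounded by multiples of $r^{-d}\sum(1+|u_i|)Q_i(u)^{1/2}$ and $r^{1-d}\sum[u]_i^2$, summed near the support of $\phi$. These are $O(r^{-1})$ by (2.6) and (2.8).

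Both left-hand sides tend to zero by (2.6). The first identity therefore gives $\operatorname{div}\sigma=0$. The second then gives

$$\int\phi E_k\to-\int v\,\sigma^T\nabla\phi=\int\phi\,\sigma^T\nabla v.$$

Taking $\phi\ge0$ and using (2.10) and weak lower semicontinuity, we find

$$|\nabla v|^2+|\sigma|^2\le c\,\sigma^T\nabla v\qquad\text{a.e. in }\mathcal O. \tag{2.11}$$

Where $\nabla v=0$ we have $\sigma=0$, and we put $H:=I$. Elsewhere we put

$$H:=I-\frac{\nabla v\nabla v^T}{|\nabla v|^2}+\frac{\sigma\sigma^T}{\sigma^T\nabla v}.$$

This matrix is positive semidefinite and satisfies $H\nabla v=\sigma$. By (2.11), its trace is at most $d+c$ and its determinant $\sigma^T\nabla v/|\nabla v|^2$ is at least $1/c$. Hence $v$ is a $c$-solution, with a new constant $c$. In particular $v$ is continuous. Now (2.7) follows from $v_k\to v$ in $L^2_{loc}$, (2.5) and (2.8). ∎

Let $\|u\|_{o,r}$ denote the root mean square of $u$ over $B_o(r)$.

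**Lemma 2** *Let $A$ be an elliptic matrix on $\mathbb R^d$. For every node $o$, every $r\ge1$ and every $u$,*

$$|u_o|\le c\,\|u\|_{o,r}+c\,r^2\max_{i\in B_o(r)}|(Au)_i|. \tag{2.12}$$

**Proof:** Write $\operatorname{osc}(r):=\min_{t\in\mathbb R}\|u-t\|_{o,r}$. We claim that there are $\tau\in(0,1/2]$ and $M\ge1/\tau$, depending only on $d$ and $K$, such that

$$\operatorname{osc}(\tau r)\le\tfrac14\Big(\operatorname{osc}(r)+Mr^2\max_{B_o(r)}|Au|\Big)\qquad\text{for }r\ge M. \tag{2.13}$$

Suppose that, for a given $\tau$, there is a counterexample for every large integer $M=k$. We may assume that $\xi_o=0$, that $u$ has mean zero on $B_o(r)$, and that the bracket in (2.13) equals 1. Lemma 1 applies on the open unit ball, and by (2.7) the limit satisfies $\|v\|_{L^2}\le c$. De Giorgi's estimate and (2.7) give

$$\limsup_k\operatorname{osc}(\tau r)\le\limsup_k\|u-v(0)\|_{o,\tau r}\le c\tau^\alpha .$$

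This is a contradiction if $c\tau^\alpha<1/4$, which proves the claim.

Now fix $r\ge1$. Put $\beta:=\max_{B_o(r)}|Au|$, $r_l:=\tau^lr$ and $\Phi_l:=\operatorname{osc}(r_l)+Mr_l^2\beta$. Let $L$ be the first index with $r_L<M$; then $r_L\ge1$. By (2.13) and $\tau^2\le1/4$, we have $\Phi_{l+1}\le\Phi_l/2$ for $l<L$. By property a), the means of $u$ over $B_o(r_l)$ and $B_o(r_{l+1})$ differ by at most $c\Phi_l$, and $u_o$ differs from the last mean by at most $c\Phi_L$. Summation gives (2.12). ∎

## 3 A uniform weak maximum principle

Given $R\ge3K$ and $\theta\in(0,1)$, call a positive function $w$ on the nodes *tame* if

$$w_j\le2w_i\qquad\text{whenever }j\in B_i(R).$$

Call it *flat* if the same holds with $1+\theta$ in place of 2.

Flat weights obey an approximate product rule. By (2.4),

$$\big|Q_i(u,wu)-w_iQ_i(u)-\tfrac12Q_i(w,u^2)\big|\le c\,[w]_i[u]_i^2 .$$

If $w$ is flat, then $[w]_i\le\theta w_i$, and (2.2) gives $\sum w_i[u]_i^2\le c\sum w_iQ_i(u)$. These constants do not depend on $\theta$ or $R$. We can therefore fix $\theta=\theta(d,K)$ so small that, on the torus,

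$$(wu)^TAu\ \ge\ \tfrac12\sum_iw_iQ_i(u)+\tfrac12\sum_i(Aw)_iu_i^2\qquad\text{for all flat }w\text{ and all }u. \tag{3.1}$$

The next two lemmas produce flat weights.

**Lemma 3** *There is $R=R(d,K)\ge3K$ such that, for every elliptic matrix $A$, every tame $w$ with $|Aw|\le R^{-3}w$ is flat.*

**Proof:** By periodic continuation it suffices to work on $\mathbb R^d$. Suppose that there is a counterexample for every large integer $R=k$. We may assume that $\xi_o=0$, $w_o=1$, and $w_j>1+\theta$ for some $j\in B_o(R)$. Chains with steps of length at most $R$, constructed as in b), show that

$$0<w_i\le2^{1+2|\xi_i|/R}.$$

Hence (2.6) holds for $w$, with $r_k=R$ and $\mathcal O=\mathbb R^d$. The limit given by Lemma 1 is nonnegative, so by Moser's theorem it is a constant $t$.

Apply Lemma 2 to $w-t$ on the balls $B_i(R)$ with $i\in B_o(R)$. By (2.6) and (2.7), $w_i\to t$ uniformly on $B_o(R)$. This contradicts $w_j-w_o>\theta$. ∎

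We fix this $R$ and put $\eta:=R^{-3}/2$. For the rest of the section, $A$ is an elliptic matrix on the torus.

**Lemma 4** *If $V$ is diagonal with $\|V\|\le\eta$, then the smallest eigenvalue of $A+V$ has a flat eigenvector.*

**Proof:** Flat vectors are interior points of the set of tame vectors. By property b), a nonzero limit of tame vectors is tame.

For $t\in[0,1]$, let $\mathcal E_t$ be the eigenspace of the smallest eigenvalue of $A+tV$. This eigenvalue lies in $[-\eta,\eta]$, so $|Aw|\le R^{-3}|w|$ for $w\in\mathcal E_t$. By Lemma 3, every tame vector in $\mathcal E_t$ is flat.

Let $T$ be the set of $t$ for which $\mathcal E_t$ contains a tame vector. It is closed, and it contains 0 because $\mathcal E_0$ consists of the constants. Let $t\in T$. The tame vectors form a nonempty, relatively open and closed subset of $\mathcal E_t\setminus\{0\}$. This subset does not contain the negatives of its elements. So $\mathcal E_t\setminus\{0\}$ is disconnected, which means that the eigenvalue is simple. Its eigenvector then depends continuously on the parameter near $t$. Being flat at $t$, it is tame nearby.

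Thus $T$ is also open, and $T=[0,1]$. ∎

**Theorem 1** *There is a constant $\chi=\chi(d,K)\ge1$ with the following property. Let $A$ be an elliptic matrix on the torus, let $\emptyset\ne J\subsetneq X$, and let $D_i\ge0$, $i\in J$, be arbitrary. If $u,z\in\mathbb R^X$ satisfy*

$$(Au)_i+D_i(u_i-z_i)=0\quad(i\in J),\qquad u_i=z_i\quad(i\notin J), \tag{3.2}$$

*then $\|u\|\le\chi\|z\|$. In particular, (1.1) holds for $C=\gamma A_{JJ}$ with any $\gamma>0$.*

**Proof:** Assume $\|z\|\le1$ and fix a node $o$. Put

$$S:=(X\setminus J)\cup\{i\in J:D_i>1\},\qquad \bar D_i:=\begin{cases}1,&i\in S,\\ D_i,&i\notin S.\end{cases}$$

We first construct a weight adapted to $o$ and $\bar D$. Let $B:=B_o(R_1)$, with $R_1\ge2K$ to be fixed, and consider

$$V_\mu:=\operatorname{diag}\big(\tfrac\eta2\bar D-\mu1_B\big),\qquad0\le\mu\le\eta .$$

Then $\|V_\mu\|\le\eta$, and $A+V_0$ is positive definite. For $\phi_i:=\max\{0,1-|\xi_i-\xi_o|/R_1\}$, (2.1) and property a) give

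$$\phi^TA\phi\le cR_1^{-2}|B_o(2R_1)|\le cR_1^{-2}\,\phi^T\phi .$$

Fix $R_1=R_1(d,K)$ so that the last factor $cR_1^{-2}$ is less than $\eta/2$. Then $\phi^T(A+V_\eta)\phi<0$. Hence the smallest eigenvalue of $A+V_\mu$ is zero for some $\mu\in(0,\eta)$. Lemma 4 gives a flat $w$ with

$$Aw=\mu1_Bw-\tfrac\eta2\bar Dw. \tag{3.3}$$

The components of $Aw$ sum to zero. Since $w$ is tame and $R_1$ is a constant, it follows that

$$N:=\sum_i\bar D_iw_i=\frac{2\mu}\eta\sum_{i\in B}w_i\le c\,\mu w_o. \tag{3.4}$$

Next we estimate $v:=u-1_Sz$. It vanishes outside $J$ and satisfies

$$(Av)_i+D_iv_i=\big(1_{X\setminus S}\bar Dz\big)_i-\big(A(1_Sz)\big)_i,\qquad i\in J. \tag{3.5}$$

Multiply (3.5) by $w_iv_i$, sum over $i$, and put

$$E:=\sum_iw_i\big(Q_i(v)+\bar D_iv_i^2\big).$$

By (3.1), (3.3) and $D_i\ge\bar D_i$ on $J$, the left-hand side is at least

$$\tfrac12\sum_iw_iQ_i(v)+\tfrac\mu2\sum_{i\in B}w_iv_i^2+\big(1-\tfrac\eta4\big)\sum_i\bar D_iw_iv_i^2\ \ge\ \tfrac12\big(E+\mu w_ov_o^2\big).$$

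On the right-hand side, the first term contributes at most $\sum\bar D_iw_i|v_i|\le\sqrt{NE}$. The entries of $A$ are bounded by $c$ and vanish at distances greater than $2K$. So the second term contributes at most

$$\sum_{j\in S}|(A(wv))_j|\le c\sum_{j\in S}w_j\max_{i\in B_j(2K)}|v_i|\le c\sum_{j\in S}w_j\Big(v_j^2+\sum_{l\in B_j(2K+1)}Q_l(v)\Big)^{1/2}\le c\sqrt{NE}.$$

Here we used (2.2), the tameness of $w$, and $\bar D=1$ on $S$. Altogether,

$$E+\mu w_ov_o^2\le c\sqrt{NE}\le E+c^2N .$$

By (3.4), $v_o^2$ is bounded by a constant depending only on $d$ and $K$. Finally $|u_o|\le|v_o|+1$. ∎

Taking $D=0$ and using the first example of Section 2, we obtain the weak discrete maximum principle.

**Corollary 1** *In the finite element setting of Section 2, let $u_h$ be a continuous piecewise polynomial of degree $p$ with $\mathcal B(u_h,v)=0$ for all $v\in V_h$. Then*

$$\max_{\overline\Omega}|u_h|\le c_0\max_{\partial\Omega}|u_h|,$$

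*where $c_0$ depends only on $d$, $p$ and $K_0$.*

For Theorem 5 we also need a sharper form of (2.3).

**Corollary 2** *If $|J|\le|X|/2$, then $\|A_{JJ}^{-1}\|\le cP^2$.*

**Proof:** Let $z\in\mathbb R^J$ with $\|z\|\le1$. Extend it to $X$ with sum zero and $\|z\|\le1$. Let $v$ solve $Av=z$, normalized so that $\mathcal Iv$ has mean zero. By (2.5) and Poincaré's inequality on the torus,

$$v^Tv\le cP^2\,v^TAv=cP^2\,v^Tz.$$

Hence the root mean square of $v$ is at most $cP^2$. Lemma 2, applied to the periodic continuation with $r=P$, gives $\|v\|\le cP^2$.

Extend $x:=A_{JJ}^{-1}z_J$ by zero. Then $A(x-v)=0$ on $J$, so Theorem 1 gives $\|x-v\|\le\chi\|v\|$. ∎

## 4 Newton's method applied to the penalty problems

We return to problem (1.2). In this section only (1.1), with $\chi\ge1$, is used. Let $\hat x:=C^{-1}q$ be the unconstrained minimizer and put $\kappa:=\|C\|$. We normalize the problem so that

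$$\|C^{-1}\|\le1,\qquad\max_ig_i(\hat x)\le1. \tag{4.1}$$

The first condition is achieved by multiplying $f$ by a constant. The second is achieved by dividing $x$, $q$ and $b$ by the largest constraint violation of $\hat x$, if there is one. Errors are then measured in this unit.

For $s>0$, the function $f(x)+s\sum_i\exp(g_i(x)/s)$ has a unique minimizer $x(s)$, characterized by

$$\nabla f(x(s))+\sum_iy_i(s)a_i=0,\qquad y_i(s):=\exp\big(g_i(x(s))/s\big). \tag{4.2}$$

By the implicit function theorem, $x(\cdot)$ is smooth. All our estimates for it come from the following comparison result.

**Lemma 5** *Assume (1.1) and (4.1). Let $\delta\ge0$, and let $e,r\in\mathbb R^n$ satisfy one of the following conditions:*

*(i) $Ce=\sum_i\beta_ia_i+r$, where $\operatorname{sign}(\beta_i)\,a_i^Te\le\delta$ for all $i$;*

*(ii) $\big(C+\sum_i\alpha_ia_ia_i^T\big)e=\sum_i\alpha_i\tau_ia_i+r$, where $\alpha_i\ge0$ and $|\tau_i|\le\delta$ for all $i$.*

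*Then $\|e\|\le\chi\delta+2\chi\|r\|$.*

**Proof:** Case (ii) reduces to (i) with $\beta_i:=\alpha_i(\tau_i-a_i^Te)$.

In case (i), put $e':=e-C^{-1}r$ and $\pi:=Ce'=\sum\beta_ia_i$, and take any $\delta'>\delta+\|r\|$. If $\pi_j\ne0$, then the $j$-th component of some term $\beta_ia_i$ has the sign of $\pi_j$. Hence $\operatorname{sign}(\pi_j)e_j\le\delta$, and so $\operatorname{sign}(\pi_j)e'_j<\delta'$.

Define $z_j:=\delta'\operatorname{sign}(\pi_j)$. Put $D_j:=\pi_j/(z_j-e_j')>0$ if $\pi_j\neq0$, and $D_j:=0$ otherwise. Then $(C+D)e'=Dz$, and (1.1) gives $\|e'\|\le\chi\delta'$. Letting $\delta'$ decrease to $\delta+\|r\|$ proves the assertion. ∎

For $\varepsilon\ge0$, call $(\tilde x,\tilde y)$ an *$\varepsilon$-KKT pair* if

$$\nabla f(\tilde x)+\sum_i\tilde y_ia_i=0,\qquad\tilde y\ge0,\qquad g(\tilde x)\le\varepsilon,\qquad g_i(\tilde x)\ge-\varepsilon\ \text{ if }\tilde y_i>0 .$$

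Every such pair satisfies

$$\|\tilde x-x^*\|\le\chi\varepsilon. \tag{4.3}$$

Indeed, $e:=\tilde x-x^*$ solves $Ce=\sum(y_i^*-\tilde y_i)a_i$. If $y_i^*>\tilde y_i$, then $a_i^Te=g_i(\tilde x)\le\varepsilon$. If $y_i^*<\tilde y_i$, then $-a_i^Te\le-g_i(\tilde x)\le\varepsilon$. So Lemma 5 (i) applies.

Given $\varepsilon\in(0,1/2]$, call a number $Y\ge1/\varepsilon$ *admissible* if some $\varepsilon$-KKT pair has $\|\tilde y\|\le Y$. For any data,

$$Y=\max\{\chi\kappa,1/\varepsilon\}\quad\text{is admissible.} \tag{4.4}$$

To see this, note that $(\hat x,0)$ is a 1-KKT pair, so $\|\hat x-x^*\|\le\chi$ by (4.3). We can choose $y^*$ so that at most one bound of each variable has a positive multiplier. Then $\|y^*\|=\|C(\hat x-x^*)\|\le\chi\kappa$.

**Theorem 2** *Assume (1.1) and (4.1). Let $Y$ be admissible for $\varepsilon$ and put $\lambda:=1+\ln Y$. Then*

$$\|x(s)-x^*\|\le6\chi\lambda s,\qquad\|\dot x(s)\|\le10\chi^2\lambda\qquad\text{for all }s\ge\varepsilon, \tag{4.5}$$

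*and*

$$\|x(s)-\hat x\|\le11\chi\qquad\text{for all }s\ge1. \tag{4.6}$$

**Proof:** Let $(\tilde x,\tilde y)$ be an $\varepsilon$-KKT pair with $\|\tilde y\|\le Y$. Write $y_i=y_i(s)$ and $e:=x(s)-\tilde x$. Then

$$Ce=\sum_i(\tilde y_i-y_i)a_i,\qquad a_i^Te=s\ln y_i-g_i(\tilde x).$$

If $\tilde y_i>y_i$, then $a_i^Te\le s\ln Y+\varepsilon\le\lambda s$. If $y_i>\max\{\tilde y_i,s\}$, then $-a_i^Te\le s\ln(1/s)+\varepsilon\le\lambda s$. For all other indices $|\tilde y_i-y_i|\le s$, and these terms form a vector $r$ with $\|r\|\le2s$. Lemma 5 (i) gives $\|e\|\le\chi\lambda s+4\chi s$. Together with (4.3), this proves the first bound in (4.5).

Next, put $\tau_i:=g_i(x(s))/s$ and $\alpha_i:=\exp(\tau_i)/s$. Differentiating (4.2) gives

$$\Big(C+\sum_i\alpha_ia_ia_i^T\Big)\dot x(s)=\sum_i\alpha_i\tau_ia_i .$$

Since $x^*$ is feasible, the first bound implies $\tau_i\le6\chi\lambda$. If $\tau_i<-2\lambda$, then

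$$\alpha_i|\tau_i|\le s^{-1}\exp(\tau_i/2)\le(sY)^{-1}\le1 .$$

We collect these terms in a vector $r$ with $\|r\|\le2$. Lemma 5 (ii) gives $\|\dot x(s)\|\le6\chi^2\lambda+4\chi\le10\chi^2\lambda$.

Finally, let $s\ge1$ and $e:=x(s)-\hat x$, so that $Ce=-\sum y_ia_i$. If $g_i(x(s))>1$, then $-a_i^Te<0$ by (4.1). For the other indices $y_i\le\exp(1)$. Lemma 5 (i) with $\delta=0$ gives $\|e\|\le4\chi\exp(1)\le11\chi$. ∎

One Newton step for (4.2), started at $x$, gives the solution $x^+$ of

$$\nabla f(x)+\sum_is\alpha_ia_i+\Big(C+\sum_i\alpha_ia_ia_i^T\Big)(x^+-x)=0,\qquad\alpha_i:=s^{-1}\exp(g_i(x)/s). \tag{4.7}$$

**Theorem 3** *Assume (1.1) and (4.1). For every $s>0$ and every $x$ with $\|x-x(s)\|\le s$,*

$$\|x^+-x(s)\|\le\chi s^{-1}\|x-x(s)\|^2. \tag{4.8}$$

**Proof:** Put $t_i:=a_i^T(x-x(s))/s$. Then $|t_i|\le1$ and $y_i(s)=s\alpha_i\exp(-t_i)$. Subtracting (4.2) from (4.7), we get

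$$\Big(C+\sum_i\alpha_ia_ia_i^T\Big)\big(x^+-x(s)\big)=\sum_i\alpha_i\,s\big(\exp(-t_i)-1+t_i\big)a_i .$$

Since $0\le\exp(-t)-1+t\le t^2$ for $|t|\le1$, Lemma 5 (ii) gives (4.8). ∎

## 5 Path-following with one Newton step per level

Theorems 2 and 3 give a starting point and a reduction factor for the iteration of [1].

**Truncated Newton path-following algorithm**

*Step 1:* Choose $\varepsilon\in(0,1/2]$ and an admissible $Y$. Put

$$\lambda:=1+\ln Y,\qquad\nu:=1-\frac1{80\chi^3\lambda},\qquad s_0:=22\chi^2,\qquad x_0:=\hat x,\qquad k:=0 .$$

*Step 2:* If $s_k=\varepsilon$, stop. Otherwise obtain $x_{k+1}$ from the Newton equation (4.7) with $x=x_k$ and $s=s_k$.

*Step 3:* Put $s_{k+1}:=\max\{\nu s_k,\varepsilon\}$, increase $k$ by one and return to Step 2.

**Theorem 4** *Let $C=\gamma A_{JJ}$, where $A$ is elliptic and $\gamma>0$, and let $\chi$ be the constant of Theorem 1. Under the normalization (4.1), the iterates satisfy*

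$$\|x_k-x(s_k)\|\le\frac{s_k}{2\chi}. \tag{5.1}$$

*The algorithm stops after $k^*$ Newton steps, where*

$$k^*\le\big\lceil80\chi^3\lambda\ln(22\chi^2/\varepsilon)\big\rceil,\qquad\|x_{k^*}-x^*\|\le7\chi\lambda\varepsilon. \tag{5.2}$$

*In particular, let $\gamma\le Kn^2$, which is compatible with (4.1) by (2.3). For every $\delta\in(0,1/2]$ there are $\varepsilon$ and $Y$, depending only on $d,K,n,\delta$, such that*

$$\|x_{k^*}-x^*\|\le\delta,\qquad k^*\le c(d,K)\,\ln^2(n/\delta).$$

**Proof:** For $k=0$, (5.1) is (4.6). Suppose that it holds for some $k$ with $s_k>\varepsilon$. By Theorems 3 and 2,

$$\begin{aligned}\|x_{k+1}-x(s_{k+1})\|&\le\|x_{k+1}-x(s_k)\|+\|x(s_k)-x(s_{k+1})\|\\&\le\frac{s_k}{4\chi}+10\chi^2\lambda(1-\nu)s_k=\frac{3s_k}{8\chi}\le\frac{s_{k+1}}{2\chi},\end{aligned}$$

because $\nu\ge3/4$. This proves (5.1). The bound on $k^*$ follows from $\ln(1/\nu)\ge1-\nu$. The error bound follows from (5.1) and (4.5) at $s=\varepsilon$.

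If $\gamma\le Kn^2$, then $\kappa\le cn^2$ by (2.3). By (4.4) we may choose $Y$, independently of the data, with $\lambda\le c\ln(n/\varepsilon)$. The error in (5.2) is then at most $c_1\sqrt{n\varepsilon}$ for some $c_1=c_1(d,K)\ge1$. Take $\varepsilon:=\delta^2/(c_1^2n)$. ∎

The number of unknowns enters (5.2) only through $Y$. We now remove this dependence for a fixed continuous problem.

Let $d\in\{2,3\}$, let $\Omega$ be a bounded Lipschitz polygon or polyhedron, and let $\Lambda$ and $\mathcal B$ be as in Section 2. Let $F\in L^\infty(\Omega)$, and let $b_-\le b_+$ be Hölder continuous on $\overline\Omega$; either obstacle may be absent. Let $u^*$ solve

$$\tfrac12\mathcal B(u,u)-\int_\Omega Fu\to\min\qquad\text{subject to}\quad u\in H_0^1(\Omega),\quad b_-\le u\le b_+ .$$

We assume that

$$u^*\in H^{1+\tau}(\Omega)\ \text{ for some }\tau\in(d/2-1,1],\qquad\mu^*:=F+\operatorname{div}(\Lambda\nabla u^*)\in L^\infty(\Omega). \tag{5.3}$$

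For example, (5.3) holds for the Laplacian with $C^{1,1}$ obstacles satisfying $b_-\le0\le b_+$ on $\partial\Omega$. This follows from the Lewy-Stampacchia inequality [22] and the regularity theory for polygons and polyhedra [7], [11].

The discrete problem minimizes the same functional over $V_h$, with the bounds imposed at the Lagrange nodes in $\Omega$. It has the form (1.2).

**Theorem 5** *Assume (5.3), and fix the degree $p$ and the constant $K_0$. The discrete problems can be normalized as in (4.1), with a unit for $x$ that does not depend on the mesh, so that the following holds. For every $\delta\in(0,1/2]$ there are mesh-independent parameters $\varepsilon$ and $Y$ with which the algorithm reaches $\|x_{k^*}-x^*\|\le\delta$ after*

$$k^*\le c\,\ln^2(1/\delta)$$

*Newton steps. The constant $c$ depends only on the continuous problem, $p$ and $K_0$.*

**Proof:** In this proof, constants may depend on the continuous problem, $p$ and $K_0$.

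In the construction of Section 2 we can choose $P\le c/h$ with $|J|\le|X|/2$. Corollary 2 then gives $\|S_h^{-1}\|\le c_2h^{-d}$. Multiply the discrete functional by $c_2h^{-d}$. Then

$$\|C^{-1}\|\le1,\qquad\kappa\le ch^{-2},\qquad\|\hat x\|\le\|q\|\le c.$$

After dividing $F$ and $b_\pm$ by a common mesh-independent factor, (4.1) holds.

Next we construct an approximate KKT pair with bounded multipliers. Let $I_1$ be the piecewise linear interpolation at the vertices, with hat functions $\phi_j\ge0$. Define $\tilde u\in V_h$ by

$$\mathcal B(\tilde u,v)=\int_\Omega Fv-\int_\Omega\mu^*I_1v\qquad\text{for all }v\in V_h. \tag{5.4}$$

For $v\in V_h$ we have

$$|\mathcal B(\tilde u-u^*,v)|=\Big|\int_\Omega\mu^*(v-I_1v)\Big|\le ch\|\nabla v\|_{L^2}.$$

Since $\|\nabla(u^*-I_1u^*)\|_{L^2}\le ch^\tau$, it follows that $\|\nabla(\tilde u-I_1u^*)\|_{L^2}\le ch^\tau$.

The inverse and Sobolev inequalities give $\|v\|_{L^\infty}\le ch^{-d/t}\|\nabla v\|_{L^2}$ on $V_h$, where we take $t=6$ for $d=3$ and $t=4/\tau$ for $d=2$. In both cases $d/t<\tau$. Moreover, $u^*$ is Hölder continuous by (5.3). Hence

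$$\|\tilde u-u^*\|_{L^\infty}\le ch^\beta$$

for some $\beta\in(0,1]$. We choose $\beta$ no larger than the Hölder exponents of $u^*$ and $b_\pm$.

Let $\tilde x$ be the nodal vector of $\tilde u$. To the upper and the lower bound at an interior vertex $j$ assign the multipliers

$$c_2h^{-d}\int_\Omega\max\{\mu^*,0\}\,\phi_j\qquad\text{and}\qquad c_2h^{-d}\int_\Omega\max\{-\mu^*,0\}\,\phi_j,$$

and assign zero to all other bounds. Then $\|\tilde y\|\le c$, and (5.4) reads $\nabla f(\tilde x)+\sum\tilde y_ia_i=0$.

By the variational inequality for $u^*$, we have $\mu^*\le0$ a.e. where $u^*<b_+$, and $\mu^*\ge0$ a.e. where $u^*>b_-$. So a multiplier is positive only if its vertex lies within distance $h$ of the corresponding contact set. Consequently $(\tilde x,\tilde y)$ is a $c_3h^\beta$-KKT pair.

If $\varepsilon\ge c_3h^\beta$, this pair shows that $\max\{c,1/\varepsilon\}$ is admissible. If $\varepsilon<c_3h^\beta$, then $\chi\kappa\le c\,\varepsilon^{-2/\beta}$ and (4.4) applies. Thus $Y:=c_4\varepsilon^{-2/\beta}$ is admissible on every mesh, and $\lambda\le c\ln(1/\varepsilon)$. The error in (5.2) is at most $c_5\sqrt\varepsilon$ with $c_5\ge1$. Take $\varepsilon:=(\delta/c_5)^2$. ∎

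**Remark 1** For $p=1$, the function $\tilde u$ in (5.4) is the Ritz projection $R_hu^*$. Let $\omega_h$ be the largest value of $|u^*-b_\pm|$ within distance $h$ of the corresponding contact set. Under the assumptions of Theorem 5, (4.3) gives for the discrete solution $u_h^*$

$$\|u^*-u_h^*\|_{L^\infty}\le(1+\chi)\|u^*-R_hu^*\|_{L^\infty}+\chi\,\omega_h .$$

Pointwise estimates of this type are usually derived from a discrete maximum principle (cf. [4]). Here no angle condition is needed.

**Remark 2** The restriction to second order problems is essential for (1.1). For the discrete beam

$$x^TCx=x_1^2+\sum_{j=1}^{n-1}(x_{j-1}-2x_j+x_{j+1})^2,\qquad x_0:=0,$$

take $D=\operatorname{diag}(t,0,\dots,0)$. Then $(C+D)^{-1}D\mathbf 1$ has the components $jt/(1+t)$, so $\chi\ge n$. We make no claim for plates, elliptic systems or strongly graded meshes. Also, the parameter rule in Step 1 needs an upper bound for $\chi$, and our proof shows only that such a bound exists.
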